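\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EI}{\mathbf{EI}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}

\title{Sampling Allocation for Inhomogeneous Bayesian Optimization\\ via Exponential Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization of a function whose smoothness varies over its domain raises the question of how to divide the evaluations between regions. Dondjio and Karvonen recently proved an allocation law for piecewise Sobolev functions: polynomially more evaluations in the rougher regions, with an explicit exponent, bring every regional Expected Improvement below a common level. Their proof imports three estimates for misspecified Gaussian processes, which rest on band-limited interpolation and fractional sampling inequalities. It also needs a three-case regret argument based on H\"older embeddings. We give a short, self-contained proof that uses none of these tools. Each quantity to be bounded is controlled by a finite combination of point evaluations, and three elementary lemmas on the Fourier transforms of such combinations give all the rates. The proof covers every kernel, domain and smoothness order of the original theorem, as well as one case that the theorem excludes.
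\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to the values seen so far and evaluating next where an acquisition function is largest. A standard acquisition function is the Expected Improvement (EI)~\cite{JSW}. The usual covariance kernels encode a single order of smoothness, while the objective may be smooth in one part of its domain and rough in another.

For such objectives, Dondjio and Karvonen~\cite{DK} partition the domain and estimate a scale parameter in each piece. Their main theoretical result is an allocation law~\cite[Theorems~4.3 and~4.10]{DK}. Suppose that the objective has Sobolev smoothness $\beta_i$ on the $i$th piece of a $d$-dimensional domain and is observed there at $N_i$ quasi-uniform points. Apart from some exceptional values of $\beta_i$, the regional EI is then $O(N_i^{-\rho_i})$ with $\rho_i=\min(\beta_i-d/2,p_i)/d$. Here $p_i=2$ for an interior maximizer and $p_i=1$ otherwise. A level that this bound certifies in region $j$ is therefore certified in region $i$ once $N_i$ exceeds a multiple of $N_j^{\rho_j/\rho_i}$.

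The passage from rates to sample sizes is simple algebra. The difficulty is in the rates, because the objective need not belong to the reproducing kernel Hilbert space (RKHS) of the kernel. This article derives them from first principles.

\subsection{Related Work}

Bull~\cite{Bull} obtained convergence rates for EI when the objective lies in the RKHS. For rougher objectives, the proof in~\cite{DK} takes its bounds on the posterior variance, the error of the posterior mean and the scale estimate from Karvonen et al.~\cite[Theorems~4.2 and~4.4, Proposition~4.5]{KWTOS}. Behind these is the ``escape'' theory of Narcowich, Ward and Wendland~\cite{NWW06}. That theory constructs a band-limited function that both interpolates and approximates the objective, and then applies sampling inequalities for fractional Sobolev spaces on Lipschitz domains~\cite{ALT,NWW05}. Ehring et al.~\cite{EVH} review this approach, which remains the standard one. Brownlee and Light~\cite{BL} treated surface splines of integer order by a smoothing construction. We instead compare the variance of one linear combination of function values under two spectral densities, a point of view familiar from kriging~\cite{Stein,TW}.

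The closest result to our main lemma is due to Wenzel and Iske~\cite[Theorem~9]{WI}, who compare the quadratic forms of two Sobolev kernel matrices. Their upper bound is the case $t=0$ of Lemma~\ref{lem:compare}. They derive it from a multivariate form of Ingham's inequality~\cite{Ingham}, the frequency localization of~\cite[Lemma~3.3]{NWW06}, and a lower bound on the smallest eigenvalue. We replace these three ingredients by Lemma~\ref{lem:separated}, a weighted inequality of Ingham type that follows from one application of Plancherel's theorem. We also allow one extra node at an arbitrary position, which is what yields the error of the posterior mean.

Several devices below are classical. Applying Plancherel's theorem to a windowed exponential sum is as in Gallagher's lemma~\cite{Gallagher}. The stability of a polynomially decaying spectral density under convolution underlies covariance tapering~\cite{FGN}. Our treatment of the extra node is related to the $\ell^2$ bound on cardinal functions of De Marchi and Schaback~\cite{DMS}. Lemma~\ref{lem:cluster} and its application to the posterior variance are the argument of Wu and Schaback~\cite{WS}, which we give in full. That a second difference controls first differences at an extremum is an observation found in Zygmund~\cite{Zygmund}.

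\subsection{Methodology and Contributions}

Section~\ref{sec:BO} bounds the regional EI by four quantities and introduces the finite combinations of point evaluations that control them. The Fourier transform of such a combination is an exponential sum. Section~\ref{sec:sums} estimates these sums when the nodes are clustered and when they are separated. Section~\ref{sec:alloc} applies each of the two estimates twice and obtains the allocation law (Theorems~\ref{thm:general} and~\ref{thm:main}). Table~\ref{tab:compare} shows what is replaced.

\begin{table}[ht]
\centering
\caption{The four estimates behind the allocation law.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Quantity & Tools in~\cite{DK} and its sources & This article\\
\midrule
Regret & H\"older embeddings, three cases & Lemma~\ref{lem:cluster}\\
Posterior variance & Sampling inequality & Lemma~\ref{lem:cluster}\\
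Scale estimate & Band-limited interpolation & Lemma~\ref{lem:compare}, $t=0$\\
Mean error & Band-limited interpolation, sampling inequality & Lemma~\ref{lem:compare}, $t=1$\\
\bottomrule
\end{tabular}
\end{table}

We never construct an approximation of the objective, and no result from the papers above is used in a proof. The analytic prerequisites are Fourier inversion, Plancherel's theorem, the Cauchy--Schwarz inequality and the Taylor remainder of $e^{\mathrm{i}\theta}$. The rates themselves are known, and the contribution is their proof. As a by-product, the hypothesis $\beta_i-d/2\notin\{1,p_i\}$ of~\cite{DK} weakens to $\beta_i-d/2\neq p_i$, and the subdomains need not be connected or Lipschitz.

\section{Inhomogeneous Bayesian Optimization}\label{sec:BO}

We work in the setting of~\cite[Section~4]{DK}. The function $f\colon\X\to\R$ is to be maximized, and $\X\subset\R^d$ is the union of closed subdomains $\X_1,\dots,\X_n$ with disjoint interiors. Each subdomain has its own GP model, built from a positive definite kernel $k$ on $\X$ and from the observations in that subdomain only.

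\subsection{Local Gaussian Process Regression}

Let $X_i=\{x_1,\dots,x_{N_i}\}\subset\X_i$ be the local design and $K_i=(k(x_j,x_l))_{j,l}$ its kernel matrix. Write $f(X_i)$ and $k(x,X_i)$ for the column vectors with entries $f(x_j)$ and $k(x,x_j)$. The posterior mean, the unscaled posterior variance and the maximum likelihood estimate of the scale are given by
\begin{gather*}
m_{N_i}(x)=k(x,X_i)^\top K_i^{-1}f(X_i),\qquad
k_{N_i}(x)=k(x,x)-k(x,X_i)^\top K_i^{-1}k(x,X_i),\\
\hat\sigma_i^2=N_i^{-1}f(X_i)^\top K_i^{-1}f(X_i).
\end{gather*}

A \emph{point functional} is a finite sum $\lambda=\sum_j u_j\delta_{y_j}$ with real coefficients $u_j$ and nodes $y_j\in\R^d$. It acts by $\lambda(g)=\sum_j u_jg(y_j)$. If the nodes lie in $\X$, the reproducing property shows that the norm of $\lambda$ as a functional on the RKHS $\Hi(k)$ is
\[
\norm{\lambda}_k=\Big(\sum_{j,l}u_ju_l\,k(y_j,y_l)\Big)^{1/2}.
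\]
The quadratic function $u\mapsto\norm{\delta_x-\sum_ju_j\delta_{x_j}}_k^2$ is minimized at $u=K_i^{-1}k(x,X_i)$. The minimizing functional, which we call $\lambda_x$, satisfies
\begin{equation}\label{eq:kriging}
\sqrt{k_{N_i}(x)}=\norm{\lambda_x}_k=\min_{u}\Big\lVert\delta_x-\sum_ju_j\delta_{x_j}\Big\rVert_k
\qquad\text{and}\qquad
f(x)-m_{N_i}(x)=\lambda_x(f).
\end{equation}
The functional $\mu_f=\sum_ju_j\delta_{x_j}$ with $u=K_i^{-1}f(X_i)$ satisfies
\begin{equation}\label{eq:scale}
N_i\hat\sigma_i^2=\norm{\mu_f}_k^2=\mu_f(f).
\end{equation}

\subsection{Regional Acquisition Function}

Let $x_i^*$ maximize $f$ over $X_i$, and let $R_i=\sup_{x\in\X_i}f(x)-f(x_i^*)\ge0$ be the regional regret. With $Z$ standard normal, the regional EI is
\[
\EI_i(x)=\mathbb{E}\Big[\max\Big(0,\;m_{N_i}(x)+\hat\sigma_i\sqrt{k_{N_i}(x)}\,Z-f(x_i^*)\Big)\Big]
\]
if $k_{N_i}(x)>0$, and zero otherwise. Evaluating the expectation gives the closed form in~\cite[(4.1)]{DK}. Adding and subtracting $f(x)$ and using $\mathbb{E}|Z|\le1$, we obtain, as in~\cite{DK},
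\begin{equation}\label{eq:EI}
\EI_i(x)\le R_i+|f(x)-m_{N_i}(x)|+\hat\sigma_i\sqrt{k_{N_i}(x)}\qquad\text{for }x\in\X_i.
\end{equation}

\section{Exponential Sums}\label{sec:sums}

In this section $A\lesssim B$ means that $A\le CB$ for a constant $C$ that depends only on $d$ and on the exponents $s$, $L$, $\alpha$ and $\beta$. We write $A\asymp B$ if also $B\lesssim A$.

\subsection{Sobolev Norms of Point Functionals}

Let $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm{i}x\cdot\xi}\,dx$; all integrals are over $\R^d$. We define Sobolev spaces as in~\cite{DK}. The space $\Hi^s(\R^d)$ has squared norm $\int(1+\norm{\xi}^2)^s|\hat g(\xi)|^2\,d\xi$. For $D\subset\R^d$, the space $\Hi^s(D)$ consists of the restrictions to $D$ and carries the quotient norm. We always take $s>d/2$, so that $\hat g$ is integrable and $g$ is identified with a continuous function.

For a point functional $\lambda=\sum_ju_j\delta_{y_j}$ and a length $q>0$, set
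\[
\hat\lambda(\xi)=\sum_ju_je^{-2\pi\mathrm{i}y_j\cdot\xi},\qquad
\norm{\lambda}_{-s,q}^2=q^d\int\frac{|\hat\lambda(\xi)|^2}{(1+q\norm{\xi})^{2s}}\,d\xi,\qquad
\norm{\lambda}_{-s}=\norm{\lambda}_{-s,1}.
\]
Fourier inversion gives $\lambda(g)=\int\hat g\,\overline{\hat\lambda}$. By the Cauchy--Schwarz inequality and its case of equality, the squared norm of $\lambda$ on $\Hi^s(\R^d)$ is $\int|\hat\lambda(\xi)|^2(1+\norm{\xi}^2)^{-s}\,d\xi$. If the nodes lie in $D$, then $\lambda(g)$ depends only on $g|_D$, so $\lambda$ has the same norm on the quotient. Thus
\begin{equation}\label{eq:dual}
\sup\big\{|\lambda(g)|:\norm{g}_{\Hi^s(D)}\le1\big\}\asymp\norm{\lambda}_{-s}.
\end{equation}

\subsection{Clustered Nodes}

\begin{lem}[Clustered nodes]\label{lem:cluster}
Let $s>d/2$, let $L\neq s-d/2$ be a positive integer, and let $0<r\le1$. Suppose that $\lambda=\sum_ju_j\delta_{y_j}$ annihilates all polynomials of degree less than $L$ and that its nodes lie within distance $r$ of a point $x$. Then
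\[
\norm{\lambda}_{-s}\lesssim r^{\min(s-d/2,\,L)}\sum_j|u_j|.
\]
\end{lem}

\begin{proof}
We may assume that $\sum_j|u_j|=1$, so that $|\hat\lambda|\le1$. Subtracting from $y\mapsto e^{-2\pi\mathrm{i}y\cdot\xi}$ its Taylor polynomial of degree $L-1$ at $x$ gives $|\hat\lambda(\xi)|\le(2\pi r\norm{\xi})^L/L!$. Hence
\[
\norm{\lambda}_{-s}^2\lesssim\int\frac{\min(1,r\norm{\xi})^{2L}}{(1+\norm{\xi})^{2s}}\,d\xi.
\]
If $L<s-d/2$, the integral is at most $r^{2L}\int(1+\norm{\xi})^{2L-2s}\,d\xi\lesssim r^{2L}$. If $L>s-d/2$, the substitution $\zeta=r\xi$ bounds it by $r^{2s-d}\int\min(1,\norm{\zeta})^{2L}\norm{\zeta}^{-2s}\,d\zeta\lesssim r^{2s-d}$.
\end{proof}

\subsection{Separated Nodes}

The next lemma says that, at the scale of the node spacing, the norm of a point functional is the same for every order of smoothness, up to constants.

\begin{lem}[Separated nodes]\label{lem:separated}
Let $s>d/2$ and $q>0$. If the nodes of $\mu=\sum_ju_j\delta_{x_j}$ are at least $2q$ apart, then $\norm{\mu}_{-s,q}^2\asymp\sum_ju_j^2$.
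\end{lem}

\begin{proof}
Replacing $x_j$ by $x_j/q$, we may assume that $q=1$. Fix a smooth function $\psi$ with support in the open unit ball and $\norm{\psi}_{L^2}=1$. For each $\eta\in\R^d$, the terms of $\sum_ju_je^{-2\pi\mathrm{i}x_j\cdot\eta}\,\psi(\cdot-x_j)$ have disjoint supports, and the Fourier transform of this sum is $\hat\mu(\cdot+\eta)\,\hat\psi$. Plancherel's theorem therefore gives
\[
\int|\hat\mu(\xi)|^2\,|\hat\psi(\xi-\eta)|^2\,d\xi=\sum_ju_j^2 .
\]
Multiply by the integrable weight $w(\eta)=(1+\norm{\eta})^{-2s}$ and integrate over $\eta$ to get
\[
\int|\hat\mu(\xi)|^2\,\big(w*|\hat\psi|^2\big)(\xi)\,d\xi=\norm{w}_{L^1}\sum_ju_j^2 .
\]
By the triangle inequality, $w(\xi)w(\zeta)\le w(\xi-\zeta)\le w(\xi)/w(\zeta)$. Integrating this against the rapidly decaying function $|\hat\psi(\zeta)|^2$ shows that $w*|\hat\psi|^2\asymp w$, which proves the claim.
\end{proof}

This lets us pass from the smoothness $\alpha$ of the kernel to the smoothness $\beta$ of the objective.

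\begin{lem}[Change of smoothness]\label{lem:compare}
Let $d/2<\beta\le\alpha$ and $0<q\le1$. Let $\lambda=t\delta_x+\mu$, where $t\in\R$ and $x\in\R^d$ are arbitrary and the nodes of the point functional $\mu$ are at least $2q$ apart. Then
\[
\norm{\lambda}_{-\beta}\lesssim q^{\beta-\alpha}\norm{\lambda}_{-\alpha}+q^{\beta-d/2}|t|.
\]
\end{lem}

\begin{proof}
If $q\norm{\xi}\le1$, then $1+\norm{\xi}\le2/q$. If $q\norm{\xi}>1$, then $1+q\norm{\xi}\le2q(1+\norm{\xi})$. Splitting the integral that defines $\norm{\lambda}_{-\beta}$ accordingly gives
\begin{equation}\label{eq:split}
\norm{\lambda}_{-\beta}\lesssim q^{\beta-\alpha}\norm{\lambda}_{-\alpha}+q^{\beta-d/2}\norm{\lambda}_{-\beta,q}.
\end{equation}
The norm $\norm{\delta_x}_{-s,q}$ depends on neither $x$ nor $q$. Hence the triangle inequality and Lemma~\ref{lem:separated} yield
\[
\norm{\lambda}_{-\beta,q}
\lesssim|t|+\norm{\mu}_{-\beta,q}
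\asymp|t|+\norm{\mu}_{-\alpha,q}
\lesssim|t|+\norm{\lambda}_{-\alpha,q}
\le|t|+q^{d/2-\alpha}\norm{\lambda}_{-\alpha},
\]
where the last step uses $1+q\norm{\xi}\ge q(1+\norm{\xi})$. Substitute this into~\eqref{eq:split}.
\end{proof}

\section{Sampling Allocation Theory}\label{sec:alloc}

From now on, $\lesssim$ and $\asymp$ refer to all sufficiently large $N_i$, with constants independent of $N_i$ and of $x\in\X_i$. We first turn decay rates into sample sizes and then establish the rates.

\subsection{Allocation from Decay Rates}

\begin{ass}\label{ass:rates}
There are real exponents $a_i<c$, $b_i>0$ and $\rho_i>0$ such that, for each $i$,
\[
R_i\lesssim N_i^{-\rho_i},\qquad
\sup_{\X_i}\sqrt{k_{N_i}}\lesssim N_i^{-c},\qquad
\hat\sigma_i\lesssim N_i^{a_i},\qquad
\sup_{\X_i}|f-m_{N_i}|\lesssim N_i^{-b_i}.
\]
\end{ass}

The following statement contains~\cite[Lemma~4.2, Theorem~4.3 and Corollary~4.4]{DK}. Its proof is a condensed form of theirs.

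\begin{thm}\label{thm:general}
Under Assumption~\ref{ass:rates}, put $\gamma_i=\min(c-a_i,b_i,\rho_i)$. There are $C_i>0$ and $\underline N_i\ge1$ such that
\begin{equation}\label{eq:decay}
\sup_{\X_i}\EI_i\le C_iN_i^{-\gamma_i}\qquad\text{whenever }N_i\ge\underline N_i.
\end{equation}
For any such constants, let $r_{ij}=\gamma_j/\gamma_i$, $\kappa_{ij}=(C_i/C_j)^{1/\gamma_i}$ and $0<\varepsilon\le\min_iC_i\underline N_i^{-\gamma_i}$. If
\begin{equation}\label{eq:allocation}
N_n\ge(C_n/\varepsilon)^{1/\gamma_n}\qquad\text{and}\qquad N_i\ge\kappa_{in}N_n^{r_{in}}\quad\text{for }i<n,
\end{equation}
then $\sup_{\X_i}\EI_i\le\varepsilon$ for every $i$.
\end{thm}

\begin{proof}
The bound~\eqref{eq:decay} follows from~\eqref{eq:EI}. The conditions~\eqref{eq:allocation} are a rearrangement of $C_iN_i^{-\gamma_i}\le C_nN_n^{-\gamma_n}\le\varepsilon$. Since $\varepsilon\le C_i\underline N_i^{-\gamma_i}$, they force $N_i\ge\underline N_i$ for every $i$, so~\eqref{eq:decay} applies.
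\end{proof}

No ordering of the subdomains is needed. If $a_i$ is non-increasing in $i$ while $b_i$ and $\rho_i$ are non-decreasing, then $\gamma_1\le\dots\le\gamma_n$ and $r_{ij}\ge1$ for $i<j$. The proof is unchanged if the kernel and the exponent $c$ depend on $i$.

\subsection{Allocation for Piecewise Sobolev Functions}

\begin{ass}\label{ass:sobolev}
The kernel, the subdomains, the objective and the designs satisfy the following conditions.
\begin{enumerate}
\item Kernel: $\Hi(k)=\Hi^\alpha(\X)$ with equivalent norms, for some $\alpha>d/2$.
\item Subdomains: Each $\X_i$ is compact and has the interior cone property. That is, there is a truncated cone $V_i$ with vertex $0$ and non-empty interior such that every $x\in\X_i$ admits an orthogonal matrix $Q$ with $x+QV_i\subset\X_i$.
\item Objective: $f|_{\X_i}\in\Hi^{\beta_i}(\X_i)$ for some $\beta_i\in(d/2,\alpha]$.
\item Designs: The fill distance $h_i=\sup_{x\in\X_i}\min_{y\in X_i}\norm{x-y}$ satisfies $h_i\asymp N_i^{-1/d}$, and the points of $X_i$ are at least $2q_i$ apart, where $q_i$ is a fixed positive multiple of $h_i$.
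\end{enumerate}
\end{ass}

This is~\cite[Assumption~4.7]{DK} without the requirements that $\X_i$ be connected and have a Lipschitz boundary. The kernel need not be stationary. Since $f$ is continuous on the compact set $\X_i$, it has a maximizer $x_i^\dagger$ there. Put $p_i=2$ if $x_i^\dagger$ is an interior point of $\X_i$, and $p_i=1$ if it is not. The next theorem contains~\cite[Theorem~4.10]{DK} together with the rates on which it depends.

\begin{thm}[Allocation law]\label{thm:main}
Let Assumption~\ref{ass:sobolev} hold and let $\beta_i-d/2\neq p_i$ for every $i$. Then Assumption~\ref{ass:rates} holds with
\[
\rho_i=\frac{\min(\beta_i-d/2,\,p_i)}{d},\qquad
c=\frac\alpha d-\frac12,\qquad
a_i=\frac{\alpha-\beta_i}{d}-\frac12,\qquad
b_i=\frac{\beta_i}{d}-\frac12 .
\]
Consequently $\gamma_i=\rho_i$ and $\sup_{\X_i}\EI_i\lesssim N_i^{-\rho_i}$, and Theorem~\ref{thm:general} applies with
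\[
r_{ij}=\frac{\rho_j}{\rho_i}=\frac{\min(2\beta_j-d,\,2p_j)}{\min(2\beta_i-d,\,2p_i)} .
\]
\end{thm}

\begin{proof}
Fix $i$ and drop it from $\beta_i$, $p_i$, $h_i$, $q_i$, $V_i$ and $x_i^\dagger$. Since $q\asymp h\asymp N_i^{-1/d}$, both $h$ and $q$ are small for large $N_i$. By~\eqref{eq:dual} and the assumptions on $f$ and $k$, every point functional $\lambda$ with nodes in $\X_i$ satisfies
\begin{equation}\label{eq:two}
|\lambda(f)|\lesssim\norm{\lambda}_{-\beta}\qquad\text{and}\qquad\norm{\lambda}_k\asymp\norm{\lambda}_{-\alpha},
\end{equation}
with constants independent of $\lambda$.

\smallskip
\emph{Regret.} Choose a design point $x^\dagger+v$ with $\norm{v}\le h$ and set
\[
\lambda=\delta_{x^\dagger}-\delta_{x^\dagger+v}\quad\text{if }p=1,\qquad
\lambda=2\delta_{x^\dagger}-\delta_{x^\dagger+v}-\delta_{x^\dagger-v}\quad\text{if }p=2.
\]
If $p=2$, then $x^\dagger-v\in\X_i$ for small $h$, and so $f(x^\dagger-v)\le f(x^\dagger)$. As $\lambda$ annihilates polynomials of degree less than $p$, Lemma~\ref{lem:cluster} and~\eqref{eq:two} give
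\[
R_i\le f(x^\dagger)-f(x^\dagger+v)\le\lambda(f)\lesssim h^{\min(\beta-d/2,\,p)}.
\]

\smallskip
\emph{Posterior variance.} Shrink $V$ so that it lies in the unit ball. Fix an integer $L>\alpha-d/2$ and let $\Pi$ be the space of polynomials of degree less than $L$. No non-zero polynomial vanishes on $V$, so there are $z_1,\dots,z_M\in V$ whose evaluations form a basis of the dual of $\Pi$. By continuity of matrix inversion, there are $\theta\in(0,1]$ and $A<\infty$ such that any points $y_l$ with $\norm{y_l-z_l}\le\theta$ admit coefficients $u_l$ with
\[
P(0)=\sum_{l=1}^Mu_lP(y_l)\quad\text{for all }P\in\Pi,\qquad\sum_{l=1}^M|u_l|\le A .
\]
The constants $\theta$ and $A$ depend only on $V$ and $L$. Let $r=h/\theta$, which is at most $1/2$ for large $N_i$. Given $x\in\X_i$, take $Q$ from the cone property. Each point $x+rQz_l$ lies in $\X_i$ and is therefore within $h=r\theta$ of a design point. Write that design point as $x+rQy_l$, so that $\norm{y_l-z_l}\le\theta$. Since $\Pi$ is invariant under affine maps, $\lambda=\delta_x-\sum_lu_l\delta_{x+rQy_l}$ annihilates $\Pi$. Its nodes lie within $2r$ of $x$, so~\eqref{eq:kriging}, \eqref{eq:two} and Lemma~\ref{lem:cluster} give
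\begin{equation}\label{eq:variance}
\sqrt{k_{N_i}(x)}=\norm{\lambda_x}_k\le\norm{\lambda}_k\lesssim h^{\alpha-d/2}.
\end{equation}

\smallskip
\emph{Scale estimate.} By~\eqref{eq:scale}, \eqref{eq:two} and Lemma~\ref{lem:compare} with $t=0$,
\[
\norm{\mu_f}_k^2=\mu_f(f)\lesssim h^{\beta-\alpha}\norm{\mu_f}_k,
\qquad\text{so}\qquad
\hat\sigma_i=N_i^{-1/2}\norm{\mu_f}_k\lesssim N_i^{-1/2}h^{\beta-\alpha}.
\]

\smallskip
\emph{Mean error.} By~\eqref{eq:kriging}, \eqref{eq:two}, Lemma~\ref{lem:compare} with $t=1$, and~\eqref{eq:variance},
\[
|f(x)-m_{N_i}(x)|=|\lambda_x(f)|\lesssim h^{\beta-\alpha}\norm{\lambda_x}_k+h^{\beta-d/2}\lesssim h^{\beta-d/2}.
\]

\smallskip
Substituting $h\asymp N_i^{-1/d}$ gives the four exponents. Finally, $c-a_i=\beta_i/d>b_i\ge\rho_i>0$, so $\gamma_i=\rho_i$.
\end{proof}

The case $\beta_i-d/2=1$ with an interior maximizer is excluded in~\cite{DK}. The regret bound there goes through H\"older embeddings, and a function in $\Hi^{d/2+1}$ need not be Lipschitz. The second difference used above requires no control of the gradient, so this case needs no separate treatment. Like~\cite{DK}, we make no claim when $\beta_i-d/2=p_i$.

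\section{Conclusions}

The allocation law of Dondjio and Karvonen follows from two estimates for exponential sums. The estimate for clustered nodes bounds the regret and the posterior variance. The estimate for separated nodes accounts for the mismatch between the kernel and the objective, and it bounds the scale estimate and the mean error. The argument is short because EI involves the error of the posterior mean at only one point at a time, and that error is a point functional with at most one node outside the design. We have not derived the integral-norm and derivative estimates of~\cite{NWW06}, which the allocation law does not need. As in~\cite{DK}, the designs are assumed to be quasi-uniform, and nothing here shows that points chosen by maximizing EI have this property.

\end{document}
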